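# Optimal Sample Complexity of Top Feasible Arm Identification for Every Gap Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

In top feasible arm identification, $K$ arms return $D$-dimensional observations, and an agent must find the $m$ most rewarding arms whose means lie in a known set $P$. The upper bound of Katz-Samuels and Scott (2019) exceeds their lower bound by a factor $O(D\log K)$. We determine, up to universal constants, the best bound that can be stated in terms of the gaps. The result holds for every list of gaps at most one, every $K$ and $m$, every $D\ge 2$, and every $\delta\le 0.1$, whether or not rejections must be explained. Our algorithm attains this rate when given the order of magnitude of a single number. Without that information, it pays an additional doubly logarithmic term. When explanations are not required, the factor $\log K$ is replaced by $\log m$. The bounds hold in expectation as well as with high probability.

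## 1 Introduction

Many selection problems come with side conditions. A treatment should be effective but also safe, and a worker should be accurate but also fast. Katz-Samuels and Scott (2019) modeled such tasks as *top feasible arm identification*. Pulling an arm reveals a random vector in $\mathbb R^D$. The agent seeks the $m$ arms with the largest linear reward among those whose means belong to $P$.

Their analysis assigns each arm a gap, which measures how hard the arm is to accept or reject. Let $h_1\ge\dots\ge h_K$ be the inverse squared gaps and let $H$ be their sum. They prove a lower bound of order $H\log(1/\delta)$. Their algorithm TF-LUCB-B has an upper bound of order $DH\log(K/\delta)$, apart from doubly logarithmic factors. It also gives a correct reason for each rejection, and they conjecture that this requirement costs little.

In this paper, we show that the optimal rate is

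$$
\sum_{j=1}^K h_j\left[D+\log\frac{\min(j,m+k)}{\delta}+\log\frac{H}{j\,h_j}\right],\tag{1}
$$

where $k$ is the number of explanations that must be correct simultaneously. The setting of TF-LUCB is $k=K$, and ordinary identification is $k=0$.

We make three contributions. First, we propose a family of algorithms, TF-RLUCB, and prove a new master theorem that improves all three upper bounds of Katz-Samuels and Scott. Second, we prove that (1) is necessary for every list of gaps, already when $P$ is a convex cone. Third, we show that their instance-wise lower bound holds even without explanations. It follows that the conjectured small cost of explanations holds as $\delta\to0$, whereas at fixed $\delta$ they can cost a factor of order $\log K$.

## 2 Related Work

The closest work is Katz-Samuels and Scott (2019), from which we take the model, the gaps, and the reduction to a feasibility test. They note that their logarithmic factor could be improved by adapting LUCB++ (Simchowitz et al., 2017). Their confidence ball already has a radius in which $D$ and $\log(K/\delta)$ are added, although their theorem multiplies them. Making $D$ additive is thus the easy part of our result. The main work is to find the correct logarithmic terms and to prove that every term is necessary.

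Later work on constraints has pursued other questions. Lardy et al. (2025) obtain optimal sample complexity as $\delta\to0$ for one reward, one cost, and $m=1$. That limit does not see the terms of (1) that are independent of $\delta$. Kone et al. (2025) study constrained Pareto sets, with and without explanations. Their finite-confidence analysis uses confidence regions that hold for all arms at once. Cai and Kandasamy (2025) consider constraints that are sampled separately.

More is known without constraints. Chen et al. (2016) replace $\log K$ by $\log m$ for top-$m$ selection, and Chen et al. (2017b) give nearly instance-optimal bounds. For $m=1$, Chen and Li (2016) conjectured that the complexity is governed by an entropy of the gaps. After progress by Chen et al. (2017a), this was proved by Aronow et al. (2026) and Yao et al. (2026). In their special cases these guarantees are finer than ours. However, their algorithms do not handle unknown feasibility, where an apparently strong arm cannot eliminate a competitor until it is known to be feasible.

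We borrow several ideas. Sampling a leader and a challenger comes from LUCB (Kalyanakrishnan et al., 2012), and using different levels for upper and lower bounds comes from LUCB++. Error levels proportional to sampling effort appear in Audibert and Bubeck (2009), Chen et al. (2017a), and Lattimore (2018). Our entropy lower bound adapts the sample-count windows of Chen et al. (2017a), also used by Aronow et al. (2026). Our dimension lower bound uses random coding in the style of Han and Verdú (1993). For a single distribution, Blanchard et al. (2018) showed that testing a convex hypothesis can require a sample size linear in $D$, up to logarithms.

## 3 Problem Statement

**Notation.** Let $[K]=\{1,\dots,K\}$. Logarithms are natural unless marked otherwise, and $c,C$ denote positive universal constants. We set $\min\varnothing=+\infty$, $\max\varnothing=-\infty$, and $\operatorname{ll}(x)=\log(e+\log\max(x,1))$.

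**Problem Parameters.** The agent knows $K\ge2$, $m\in[K]$, a unit vector $\boldsymbol r$, and a nonempty set $P\subsetneq\mathbb R^D$. Arm $i$ yields independent draws from a distribution $\nu_i$ with mean $\mu_i$. Write $r_i=\boldsymbol r^\top\mu_i$ and $d_i=\operatorname{dist}(\mu_i,\partial P)$.

Let $\mathrm{FEAS}=\{i:\mu_i\in P\}$, with complement $\mathrm{INFEAS}$. Let $r_*$ be the $m$th largest feasible reward, or $-\infty$ if fewer than $m$ arms are feasible. Define

$$
\mathrm{OPT}=\{i\in\mathrm{FEAS}:r_i\ge r_*\},\qquad \mathrm{SUBOPT}=\{i:r_i<r_*\}.
$$

The class $\mathcal M$ contains the instances with all $d_i>0$ and $|\mathrm{OPT}|=\min(m,|\mathrm{FEAS}|)$.

A partition $(S,I)$ of $\mathrm{OPT}^c$ is *valid* if $S\subset\mathrm{SUBOPT}$ and $I\subset\mathrm{INFEAS}$. It determines the gaps

$$
g_i=\begin{cases}r_i-\max_{j\in S}r_j&i\in\mathrm{OPT},\\ r_*-r_i&i\in S,\\ \infty&i\in I,\end{cases}
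\qquad
\Delta_i=\begin{cases}g_i&i\in S,\\ \min(g_i,d_i)&i\notin S.\end{cases}
$$

The complexity measure of Katz-Samuels and Scott is $L(S,I)=\sum_i\Delta_i^{-2}$.

**Goal.** An algorithm stops after $\tau$ pulls and returns a partition $(\widehat O,\widehat S,\widehat I)$ of $[K]$. Throughout, $\delta\in(0,0.1]$ and $k\in\{0,\dots,K\}$.

**Definition 1.** *An algorithm is $(\delta,k)$-correct if, on every instance in $\mathcal M$, it stops almost surely and every fixed $J\subset[K]$ with $|J|\le k$ satisfies*

$$
\Pr\big(\widehat O=\mathrm{OPT},\ \widehat S\cap J\subset\mathrm{SUBOPT},\ \widehat I\cap J\subset\mathrm{INFEAS}\big)\ge1-\delta .
$$

The algorithm is not told $J$. The cases $k=0$ and $k=K$ are the $\delta$-PAC and $\delta$-PAC-EXPLANATORY criteria of Katz-Samuels and Scott.

**Gap Profiles.** A *profile* is a vector $h\in[1,\infty)^K$. Write $H=\sum_ih_i$, and let $h_{(1)}\ge\dots\ge h_{(K)}$ be its ordered entries. With $\kappa=m+k$, define

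$$
\Phi(h,\delta)=\sum_{j=1}^Kh_{(j)}\left[\log\frac{\min(j,\kappa)}{\delta}+\log\frac{H}{j\,h_{(j)}}\right].
$$

Since $jh_{(j)}\le H$, we have $\Phi(h,\delta)\ge H\log(1/\delta)$. Jensen's inequality gives

$$
\Phi(h,\delta)\le H\log\frac{\min\{K,\ \kappa(1+\log K)\}}{\delta}.\tag{2}
$$

Let $\mathcal M(h)$ contain the instances in $\mathcal M$ that, after relabeling, have a valid partition with $\Delta_i^{-2}\le h_i$ for all $i$.

**Sub-Gaussian Assumption.** For a known $\sigma$, every arm of an instance in $\mathcal M$ is assumed to satisfy $\mathbb E e^{v^\top(X-\mu_i)}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The assumption of Katz-Samuels and Scott implies this after multiplying $\sigma$ by a constant. We do not need the means or $P$ to be bounded. A *Gaussian instance* has $\nu_i=N(\mu_i,I_D)$, and our lower bounds take $\sigma=1$.

## 4 Lower Bounds

The first bound applies to each individual instance.

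**Theorem 1.** *Let $\boldsymbol r=e_1$ and $P=\mathbb R\times P'$. Suppose every point of $\partial P$ is a limit of interior points of $P$ and of interior points of $P^c$. On any Gaussian instance in $\mathcal M$ with distinct rewards, every $(\delta,0)$-correct algorithm satisfies*

$$
\mathbb E\tau\ge\log\Big(\frac1{2.4\delta}\Big)\min_{(S,I)\text{ valid}}L(S,I).
$$

Under the same conditions, Katz-Samuels and Scott obtain this order only for explanatory algorithms, and give a smaller bound for $\delta$-PAC algorithms. Our proof reads a valid partition off the expected sample counts, so the algorithm need not report one.

The second bound identifies the terms that $L(S,I)\log(1/\delta)$ misses.

**Theorem 2.** *For every $D\ge2$ there is a polyhedral cone $P=\mathbb R\times P'$ with the following property when $\boldsymbol r=e_1$. For all $K,m,k,\delta$, every profile $h$, and every $(\delta,k)$-correct algorithm, some Gaussian instance in $\mathcal M(h)$ has*

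$$
\mathbb E\tau\ge c\,\big[DH+\Phi(h,\delta)\big].
$$

The term $DH$ is the cost of locating each arm well enough to recognize a violated constraint. The term containing $\min(j,\kappa)$ is the cost of making many decisions correctly at once. The remaining term is the cost of not knowing which arm has which gap. It is a form of gap entropy (see Lemma A.1).

The proof draws the arms independently from a distribution built from $h$. Conditioning on all arms but one then turns the algorithm into a sequential test for that arm. All proofs are in the supplemental material.

## 5 TF-RLUCB: A Family of Algorithms with Ranked Confidence Levels

Like TF-LUCB, our algorithm calls a subroutine TestF. Given $n$ draws from an arm and a level $x\in(0,1)$, TestF returns True (feasible), False (infeasible), or ?.

We call TestF *admissible* if every arm $i$ of every instance in $\mathcal M$ has finite parameters $\eta_i,\zeta_i\ge0$ with the following property. For each $n$ and $x$, with probability at least $1-x$,

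$$
\text{the verdict is correct or ?, and it is correct if } n\ge\eta_i+\zeta_i\log(1/x).\tag{3}
$$

The algorithm does not know these parameters.

**Challenge.** To avoid paying $\log K$ for each arm, we must allow some confidence bounds to fail. Yet one infeasible arm that is wrongly accepted can displace an optimal arm. The error probability must also be divided among sample sizes according to an unknown profile.

**Algorithm.** TF-RLUCB (Ranked LUCB) keeps all lower bounds valid, but protects upper bounds only for an unspecified set of $\kappa$ arms. It selects its candidate set by *upper* bounds. As a result, the analysis charges the expensive lower bounds only to optimal arms.

Samples are taken in batches, called *probes*, whose sizes are powers of two. The level of an upper bound depends on the arm's rank in reaching that batch size: later arrivals receive a larger error allowance. Let $\rho(n,x)=\sigma\sqrt{2\log(1/x)/n}$.

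---

**Algorithm 1: TF-RLUCB.** Input: TestF, $\sigma,\delta,k$, and an integer $T_0\ge1$.

For $s=1,2,\dots$, run Epoch$(T_s,\gamma_s)$ with $T_s=2^sT_0$ and $\gamma_s=\delta/(100s^2)$. Stop at the first answer.

**Epoch$(T,\gamma)$.** Set $c_i=0$, $\mathrm{UCB}_i=+\infty$, and $\mathrm{LCB}_i=-\infty$ for every arm. Set $R_n=0$ for $n=1,2,4,\dots$. Repeat for at most $T$ rounds, breaking ties by index:

1. Among arms with $\mathrm{UCB}_i>-\infty$, let TOP contain the $m$ with the largest $\mathrm{UCB}_i$, or all of them if there are fewer than $m$.
2. If $\min_{i\in\mathrm{TOP}}\mathrm{LCB}_i>\max_{j\notin\mathrm{TOP}}\mathrm{UCB}_j$, return $\widehat O=\mathrm{TOP}$, $\widehat I=\{i:\mathrm{UCB}_i=-\infty\}$, and the remaining arms as $\widehat S$.
3. Select the *leader*, which minimizes LCB in TOP. If $\mathrm{TOP}\ne[K]$, also select the *challenger*, which maximizes UCB outside TOP.
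4. For each selected arm $i$, increase $c_i$ by one. If $c_i\in\{1,2,4,\dots\}$, call Probe$(i,c_i)$.

**Probe$(i,n)$.**

1. Increase $R_n$ by one. Its new value is the *rank* of this probe.
2. Set $\beta=\gamma n/(4T)$ and $\alpha=\beta\max(1,R_n/\kappa)$.
3. Draw $n$ fresh samples from arm $i$. Let $\hat r$ be their average reward, and run TestF on them at levels $\alpha$ and $\beta$.
4. Set $\mathrm{UCB}_i=-\infty$ if the level-$\alpha$ verdict is False, and $\mathrm{UCB}_i=\hat r+\rho(n,\alpha)$ otherwise.
5. Set $\mathrm{LCB}_i=\hat r-\rho(n,\beta)$ if the level-$\beta$ verdict is True, and $\mathrm{LCB}_i=-\infty$ otherwise.

---

Our master theorem is the following.

**Theorem 3.** *If TestF is admissible, then TF-RLUCB is $(\delta,k)$-correct for every $T_0$. Fix an instance in $\mathcal M$ and any valid partition $(S,I)$. Let $h$ be any profile with $h_i\ge\sigma^2/g_i^2$ for all $i$ and $h_i\ge\zeta_i$ for $i\notin S$. Then*

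$$
\mathbb E\tau\le C\Big[\sum_{i\notin S}\eta_i+\Phi(h,\delta)+T_0+H\operatorname{ll}(H/T_0)\Big].
$$

*The same bound holds for $\tau$ with probability at least $1-\delta$.*

The algorithm does not use $(S,I)$, so the bound may be minimized over valid partitions. If $T_0$ is within a constant factor of $H$, the last two terms are absorbed by $\Phi$. With no prior information, take $T_0=K$. Convexity of $x\operatorname{ll}(x)$ on $[1,\infty)$ then gives

$$
K+H\operatorname{ll}(H/K)\le2\sum_ih_i\operatorname{ll}(h_i),\tag{4}
$$

which is the doubly logarithmic cost already present for TF-LUCB.

The proof shows that every round selects an arm that is unresolved relative to a fixed threshold. If many arms remain unresolved after probes of one size, one of them has both a large rank and a relatively large gap. This observation produces $\Phi$.

## 6 Three Instances of TF-RLUCB

We treat the three classes of sets considered by Katz-Samuels and Scott. For a polyhedron, write $P=\{z:Az\le b\}$, where $A$ has $M$ unit rows $a_l^\top$. Let $A_V$ consist of the rows indexed by $V$. Given $n$ and $x$, put

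$$
U(y)=\sigma\sqrt{8\,(y+\log(1/x))/n}.
$$

Each test uses the sample mean $\hat\mu$ and a set $Z$. It returns True if $\hat\mu+Z$ lies in the interior of $P$, False if it lies in the interior of $P^c$, and ? otherwise.

- **B, for any set:** $Z=\{z:\|z\|\le U(2D)\}$.
- **CB, for a polyhedron:** $Z=\{z:\|z\|\le U(3D),\ \|Az\|_\infty\le U(\log(10M))\}$.
- **C, for orthogonal constraints:** $Z=\{z:\|A_Vz\|\le U(|V|\log(10eM/|V|))\text{ for all nonempty }V\subset[M]\}$.

| | TF-RLUCB-B | TF-RLUCB-CB | TF-RLUCB-C |
|---|---|---|---|
| $i$ feasible | $D$ | $\min(D,\log(2M))$ | $\log(2M)$ |
| $i$ infeasible | $D$ | $D$ | $v_i\log(eM/v_i)$ |

Table 1: The effective dimension $D_i$. Here $v_i$ counts the constraints violated by $\mu_i$.

**Theorem 4.** *Each of the three algorithms is $(\delta,k)$-correct for its class of sets. For every instance in $\mathcal M$, valid partition $(S,I)$, and profile with $h_i\ge\sigma^2/\Delta_i^2$ for all $i$,*

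$$
\mathbb E\tau\le C\Big[\sigma^2\sum_{i\notin S}\frac{D_i}{d_i^2}+\Phi(h,\delta)+T_0+H\operatorname{ll}(H/T_0)\Big].
$$

*The same bound holds for $\tau$ with probability at least $1-\delta$.*

To compare with Theorem 4 of Katz-Samuels and Scott, take $\sigma=1$, gaps at most one, $k=K$, and $T_0=K$. By (2) and (4), each of our bounds is at most a constant times theirs, under the same correctness requirement. The improvement is unbounded even in fixed dimension. For example, gaps $\Delta_j=j/K$ give $\Phi=O(H\log(1/\delta))$, so their $\log K$ becomes $\log\log K$.

For $k=0$ and $T_0=K$, Lemma A.1 and (4) give

$$
\mathbb E\tau\le C\sum_ih_i\Big[D+\log\frac m\delta+\operatorname{ll}(h_i)\Big].
$$

Thus the cost per arm no longer depends on $K$.

Combining Theorem 2 with Theorem 4 at $T_0=\lceil H\rceil$ proves (1).

**Corollary 5.** *Let $\sigma=1$, and let $P,\boldsymbol r$ be as in Theorem 2. For every profile $h$,*

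$$
c\,[DH+\Phi(h,\delta)]\ \le\ \inf_{(\delta,k)\text{-correct}}\ \sup_{\nu\in\mathcal M(h)}\mathbb E_\nu\tau\ \le\ C\,[DH+\Phi(h,\delta)].
$$

*The upper bound holds for every $P$ and $\boldsymbol r$.*

The algorithms in this infimum may be tuned to $h$, but must be correct on all of $\mathcal M$.

These results also determine the cost of explanations. On an instance covered by Theorem 1 with gaps at most one, explanatory TF-RLUCB-B is within a universal constant of every $\delta$-PAC algorithm as $\delta\to0$. In contrast, take $D=2$, $m=1$, and a constant profile. The optimal rate is then $H\log(1/\delta)$ without explanations and $H\log(K/\delta)$ with them.

## 7 Conclusion

We determined the minimax sample complexity of top feasible arm identification for every gap profile. Two finer questions remain. A particular set or instance may be easier than its gaps indicate. Also, the untuned algorithm pays $H\operatorname{ll}(H/K)$. Some iterated logarithm is unavoidable when gaps are unknown (Farrell, 1964). We have not shown that ours can be reduced to $h_{(1)}\operatorname{ll}(h_{(1)})$, as is possible in unconstrained best arm identification.

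---

# Supplemental Material

## A An Entropy Inequality

**Lemma A.1.** *Let $h_1\ge\dots\ge h_K\ge1$ and $\ell_j=\lfloor\log_2h_j\rfloor$. If $\pi_\ell\ge0$ and $\sum_{\ell\ge0}\pi_\ell\le1$, then every $V\subset[K]$ satisfies*

$$
\sum_{j\in V}h_j\log\frac H{jh_j}\le\sum_{j\in V}h_j\log\frac1{\pi_{\ell_j}}+5H .
$$

*Proof.* We may assume $\pi_{\ell_j}>0$ for $j\in V$. Suppose the class $\{j\in V:\ell_j=\ell\}$ has $n\ge1$ members and total weight $H_\ell=\sum h_j$. Its $u$th member has $j\ge u$ and $H_\ell/(2n)\le h_j\le2H_\ell/n$. Summing over this class,

$$
\sum_j h_j\log\frac{H\pi_\ell}{jh_j}\le H_\ell\log\frac{H\pi_\ell}{H_\ell}+\frac{2H_\ell}n\sum_{u=1}^n\log\frac{2n}u\le H\pi_\ell+4H_\ell .
$$

The last step uses $\log y\le y$ and $n!\ge(n/e)^n$. Now sum over $\ell$. ∎

With $V=[K]$ and $\pi_\ell=H_\ell/H$, the sum on the right is $H$ times the entropy of the dyadic gap classes. With $\pi_\ell=1/((\ell+1)(\ell+2))$, it is at most $C\sum_jh_j\operatorname{ll}(h_j)$.

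## B Proofs of the Lower Bounds

Let $N_i$ be the number of pulls of arm $i$, and let $\mathrm{kl}$ be binary relative entropy. We use Lemma 1 of Kaufmann et al. (2016) in the following form. If an algorithm stops almost surely on Gaussian instances $\nu,\nu'$, then every event $E$ determined at stopping satisfies

$$
\tfrac12\sum_i\mathbb E_\nu[N_i]\,\|\mu_i-\mu_i'\|^2\ge\mathrm{kl}\big(\Pr\nolimits_\nu(E),\Pr\nolimits_{\nu'}(E)\big).\tag{5}
$$

By joint convexity of $\mathrm{kl}$, this may be averaged over pairs of instances. We also use the standard bounds $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$ and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$.

The event $E\cap\{N_i\le n\}$ depends on arm $i$ only through its first $n$ draws. If we change only that arm, independently of the others, the probability of this event changes by at most the total variation distance between the two laws of those draws. We call this the *truncation bound*.

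### B.1 Proof of Theorem 1

Let $\Lambda=\log(1/(2.4\delta))$ and $n_i=\mathbb E_\nu N_i$. We may assume all $n_i$ are finite. By (5), any change of means that stays in $\mathcal M$ and changes OPT satisfies

$$
\sum_in_i\|\mu_i-\mu_i'\|^2\ge2\Lambda.\tag{6}
$$

Put $t_j=\operatorname{dist}(\mu_j,P)$. By the assumptions on $P$, arm $j$ can be moved into the interior of $P$, without changing its reward, over a distance arbitrarily close to $t_j$. Likewise, a feasible arm can be moved into the interior of $P^c$ over a distance arbitrarily close to $d_j$. Rewards can be changed in the orthogonal direction $e_1$ and kept distinct. We take limits of such changes below.

Define $I=\{j\notin\mathrm{OPT}:n_jt_j^2\ge\Lambda\}$ and $S=\mathrm{OPT}^c\setminus I$. Arms in $I$ are infeasible and have $n_j\ge\Lambda/d_j^2$. If $j\notin\mathrm{OPT}\cup\mathrm{SUBOPT}$, moving it into $P$ makes it optimal, so (6) gives $j\in I$. Hence $(S,I)$ is valid.

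For $j\in S$, move $j$ into $P$ and raise its reward just above $r_*$. Then (6) gives $n_j(t_j^2+g_j^2)\ge2\Lambda$. Since $n_jt_j^2<\Lambda$, we get $n_jg_j^2\ge\Lambda$.

For $i\in\mathrm{OPT}$, making $i$ infeasible gives $n_id_i^2\ge2\Lambda$. If $S\neq\varnothing$, let $j$ have the largest reward in $S$. Move $j$ into $P$ and lower the reward of $i$ just below $r_j$. This changes OPT, so $n_ig_i^2+n_jt_j^2\ge2\Lambda$, and hence $n_ig_i^2\ge\Lambda$.

Thus $n_i\ge\Lambda/\Delta_i^2$ for every arm. Summing proves the theorem. ∎

### B.2 Proof of Theorem 2

Order the profile so that $h_1\ge\dots\ge h_K$, and put $\epsilon_j=h_j^{-1/2}$. Let $W$ be the supremum of $\mathbb E\tau$ over Gaussian instances in $\mathcal M(h)$. We may assume $W<\infty$.

**Step 1: the cone and the dimension term.** Suppose first that $D$ exceeds a sufficiently large universal constant. Put $d=D-2$, $M=\lfloor e^{d/16}/2\rfloor$, and $\lambda^2=\log(M/50)\ge cD$.

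There are $2M$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Indeed, for independent normalized sign vectors, each pair fails with probability at most $e^{-d/8}$ by Hoeffding's inequality, and there are fewer than $e^{d/8}$ pairs. Arrange these vectors into pairs $(u_l,u_l')$, $l\in[M]$.

Let $\phi_u$ be the density of $N(\lambda u,I_d)$ relative to $N(0,I_d)$. Its squared $L^2$ norm under $N(0,I_d)$ is $e^{\lambda^2}$. For independent uniform signs $\xi_l$,

$$
\mathbb E_\xi\Big\|\frac1M\sum_l\xi_l(\phi_{u_l}-\phi_{u_l'})\Big\|_{L^2}^2\le\frac{2e^{\lambda^2}}M=\frac1{25}.
$$

After swapping names within some pairs, the uniform mixtures of $N(\lambda u_l,I_d)$ and of $N(\lambda u_l',I_d)$ are therefore within total variation distance $1/10$. Define

$$
P=\{(x_1,x_2,y)\in\mathbb R\times\mathbb R\times\mathbb R^d:\ u_l^\top y\le x_2\text{ for all }l\}.
$$

Independently for each arm $i$, choose $l$ uniformly and set $\mu_i=6\epsilon_i(0,3/4,u_l)$. Its distance to $P$ is at least $1.5\epsilon_i/\sqrt2\ge\epsilon_i$. Every resulting instance lies in $\mathcal M(h)$ and has $\mathrm{OPT}=\varnothing$. Using $u_l'$ instead for arm $i$ puts its mean in the interior of $P$ and gives $\mathrm{OPT}=\{i\}$.

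Let $n=\lfloor\lambda^2h_i/36\rfloor$. The two laws of the first $n$ draws of arm $i$ are within total variation distance $1/10$. To see this, note that the normalized sum of the last $d$ coordinates is sufficient for the direction $u$. Its law is $N(6\epsilon_i\sqrt n\,u,I_d)$, which can be generated from $N(\lambda u,I_d)$ by shrinking and adding independent noise.

Apply the truncation bound to $\{\widehat O=\varnothing\}$. Under the all-infeasible mixture it gives $\Pr(N_i\le n)\le2\delta+0.1\le0.3$. Hence $\mathbb EN_i\ge0.7\lambda^2h_i/36$, and

$$
W\ge cDH.\tag{7}
$$

For the remaining bounded values of $D$, take $P=\{x:x_2\ge0\}$. Then (7) follows from Step 2.

**Step 2: the confidence term.** Choose $z$ in the relative interior of a facet of $P$, with $z_1=0$, and let $w$ be the inward unit normal. Since $P$ is a cone, we may scale $z$ so that $P$ agrees with a half-space within distance $3$ of the line $z+\mathbb Re_1$.

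For $0<|b|\le1$, write $[a,b]$ for the Gaussian arm with mean $z+ae_1+bw$. It has reward $a$ and boundary distance $|b|$, and it is feasible exactly when $b>0$. Theorem 1, applied to the arms $[j/K,-\epsilon_j]$, gives

$$
W\ge H\log\frac1{2.4\delta}\ge\max\{H,\ cH\log(1/\delta)\}.\tag{8}
$$

**Step 3: a random instance.** We distinguish two cases.

- If $k\le m$ or $m\ge K/2$, all arms will be random. Set $p=m$ and $\widehat Y=\widehat O$.
- Otherwise, fix one arm $[0,1]$ and $m-1$ arms $[1,1]$. The rest will be random. Set $p=k$ and $\widehat Y=\widehat S$.

In both cases there are $K'\ge K/2$ random arms, and $\min(j,\kappa)\le2\min(j,p)$ for $j\le K$.

Define the types $j^-=[\epsilon_j,-\epsilon_j]$ and $j^+=[-\epsilon_j,\epsilon_j]$, both with *index* $j$. Call the types $j^+$ *positive*. Put $q=1/(40K)$. Each random arm independently takes each of the types

$$
j^-\ (2\le j\le K),\qquad j^+\ (2\le j\le p)
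$$

with probability $q$. With the remaining probability it equals $[1,-1]$ and has no index.

For a random arm $i$, let $G_i$ be the event that the *other* random arms satisfy two conditions: at most $p-1$ are positive, and for each $j\ge2$ at most $j-2$ have index at most $j$.

The first condition fails with probability at most $1/40$ by Markov's inequality. The number of arms with index at most $u+1$ is binomial with mean at most $u/20$. It reaches $u$ with probability at most $(u/20)^u/u!\le(e/20)^u$. Summing over $u\ge1$ shows that $\Pr(G_i)\ge3/4$. This probability does not depend on $i$, and

$$
K'q\Pr(G_i)\ge1/107.\tag{9}
$$

Suppose $G_i$ holds and arm $i$ has type $j^-$ with $j\ge2$. In the first case, the positive arms form OPT. In the second, the fixed arms form OPT, and the positive arms form SUBOPT. In both cases the valid partition is unique, and an arm of index $u$ has gap at least $\epsilon_u$. This remains true if we assign index $1$ to the fixed arm $[0,1]$. Arms without an index have gap $1$. For every $u$, at most $u$ arms have index at most $u$. The instance therefore belongs to $\mathcal M(h)$.

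If instead arm $i$ has any positive type, including $1^+$, the instance still belongs to $\mathcal M$ on $G_i$.

For a type $\xi$, define a law $\mathbb P_\xi$ as follows. Choose a random arm $i$ uniformly, draw the others conditionally on $G_i$, give arm $i$ type $\xi$, and run the algorithm. Write $N=N_i$ and $x_j=\mathbb E_{j^-}[N]/h_j$. Counting pulls only on instances in $\mathcal M(h)$ and using (9),

$$
W\ge\frac1{107}\sum_{j\ge2}h_jx_j.\tag{10}
$$

For $u\le j$, the means of $j^-$ and $u^+$ have squared distance $2(\epsilon_j+\epsilon_u)^2\le8/h_j$. Thus (5) gives

$$
\mathbb P_{j^-}(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_{u^+}(E)\ge\tfrac14e^{-8x_j}.\tag{11}
$$

Let $F_i$ be the event that $i\notin\widehat Y$ while every other positive arm belongs to $\widehat Y$. Write $F$ for this event at the chosen arm. Correctness gives

$$
\mathbb P_{j^-}(F)\ge0.9,\qquad\mathbb P_{1^+}(F)\le0.1.\tag{12}
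$$

In the second case, this uses Definition 1 with $J$ consisting of $i$ and the other positive arms, so that $|J|\le k$.

**Step 4: the cost of simultaneous decisions.** Under the random instance of Step 3, the events $G_i\cap\{i\text{ is positive}\}\cap F_i$ are disjoint. By (9), (11), and (12), each $j\ge2$ satisfies

$$
1\ge\frac1{107}\sum_{u=2}^{\min(j,p)}\mathbb P_{u^+}(F)\ge\frac{\min(j,p)-1}{428}\,e^{-8x_j}.
$$

Hence $\log\min(j,\kappa)\le8x_j+C$. The term $j=1$ below is zero, so (8) and (10) give

$$
\sum_jh_j\log\min(j,\kappa)\le CW.\tag{13}
$$

**Step 5: the entropy term.** Fix $j\ge2$. By Pinsker's inequality, the laws of $\lfloor h_j/200\rfloor$ draws from $j^-$ and from $1^+$ are within total variation distance $0.1$. The truncation bound and (12) give $\mathbb P_{j^-}(N\le h_j/200)\le0.3$. Markov's inequality gives $\mathbb P_{j^-}(N>5x_jh_j)\le0.2$. By (11),

$$
\mathbb P_{1^+}\big(h_j/200<N\le5x_jh_j\big)\ge\tfrac14e^{-8x_j}.\tag{14}
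$$

For $\ell\ge0$, define

$$
\pi_\ell=\tfrac14\,\mathbb E_{1^+}\min(N/2^\ell,\ 2^\ell/N),
$$

where the minimum is zero when $N=0$. Summing two geometric series shows that $\sum_\ell\pi_\ell\le1$.

Let $\ell_j=\lfloor\log_2h_j\rfloor$. On the event in (14), the minimum at $\ell=\ell_j$ is at least $\min(1/200,1/(10x_j))\ge e^{-x_j}/200$. Therefore $\log(1/\pi_{\ell_j})\le9x_j+C$. Apply Lemma A.1 with $V=\{2,\dots,K\}$, and note that $h_1\log(H/h_1)\le H$. With (8) and (10), we obtain

$$
\sum_jh_j\log\frac H{jh_j}\le CW.\tag{15}
$$

Together, (7), (8), (13), and (15) give $DH+\Phi(h,\delta)\le CW$. ∎

## C Proof of Theorem 3

Fix an instance and a set $J$ with $|J|\le k$. We first analyze one epoch with parameters $(T,\gamma)$.

### C.1 Good Events

The probes of arm $i$ have total size at most $2c_i$, and $\sum_ic_i\le2T$. Hence, at all times,

$$
\sum_nnR_n\le4T.\tag{16}
$$

The epoch therefore uses at most $4T$ samples, and every probe has $\beta\le\alpha\le\gamma$.

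Call a probe of arm $i$ *$x$-accurate* if $|\hat r-r_i|\le\rho(n,x)$ and (3) holds at level $x$. Both levels are chosen before the samples are drawn. Conditionally on the past, a probe thus fails to be $x$-accurate with probability at most $3x$, for $x\in\{\alpha,\beta\}$. Define:

- $\mathcal E_1$: every probe is $\beta$-accurate.
- $\mathcal E_2$: every probe of an arm in $\mathrm{OPT}\cup J$ is $\alpha$-accurate.
- $\mathcal E_3$: the probes that are not $\alpha$-accurate have total size at most $T/4$.

**Lemma C.1.** *$\Pr(\mathcal E_1^c)\le3\gamma$, $\Pr(\mathcal E_2^c)\le3\gamma$, and $\Pr(\mathcal E_3^c)\le48\gamma$.*

*Proof.* By (16), the levels $\beta$ sum to at most $\gamma$ on every sample path. Each arm is probed at most once at each size, and $|\mathrm{OPT}\cup J|\le\kappa$. With $R_n$ denoting final values, the levels $\alpha$ used on these arms sum to at most

$$
\sum_n\min(\kappa,R_n)\max(1,R_n/\kappa)\frac{\gamma n}{4T}=\frac\gamma{4T}\sum_nnR_n\le\gamma .
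$$

Summing conditional failure probabilities proves the first two claims. The expected total size of the probes that are not $\alpha$-accurate is at most $3\gamma\cdot4T$. Markov's inequality proves the third. ∎

Let $f_i=r_i$ for feasible arms and $f_i=-\infty$ otherwise. On $\mathcal E_1\cap\mathcal E_2$, throughout the epoch,

$$
\mathrm{LCB}_i\le f_i\ \text{ for all }i,\qquad \mathrm{UCB}_i\ge f_i\ \text{ for }i\in\mathrm{OPT}\cup J.\tag{17}
$$

### C.2 Correctness

**Lemma C.2.** *On $\mathcal E_1\cap\mathcal E_2$, any answer of the epoch satisfies the event in Definition 1.*

*Proof.* At stopping, every arm in TOP has a finite lower bound, so it is feasible by (17). Suppose an optimal arm $j$ lies outside TOP. Then $\mathrm{UCB}_j\ge r_j>-\infty$, so $|\mathrm{TOP}|=m$. The stopping rule gives $m$ feasible arms with rewards strictly above $r_j$, a contradiction. Thus $\mathrm{OPT}\subset\mathrm{TOP}\subset\mathrm{FEAS}$. Since $|\mathrm{TOP}|\le\min(m,|\mathrm{FEAS}|)=|\mathrm{OPT}|$, we have $\mathrm{TOP}=\mathrm{OPT}$.

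If $j\in J\cap\widehat I$, then (17) shows that $j$ is infeasible. If $j\in J\cap\widehat S$, then $\mathrm{UCB}_j>-\infty$, so $|\mathrm{TOP}|=m$. The event $\mathcal E_2$ and the stopping rule give $r_j\le\mathrm{UCB}_j<\min_{i\in\mathrm{OPT}}\mathrm{LCB}_i\le r_*$. ∎

### C.3 Length of an Epoch

Fix $(S,I)$ and $h$ as in the theorem, and put $\eta=\sum_{i\notin S}\eta_i$. If $S=\varnothing$, let $\theta=-\infty$. Otherwise let $\theta=(r_*+\max_{j\in S}r_j)/2$. In the latter case $|\mathrm{OPT}|=m$, and

$$
r_i-\theta\ge g_i/2\ \ (i\in\mathrm{OPT}),\qquad\theta-r_i\ge g_i/2\ \ (i\in S).\tag{18}
$$

Call an optimal arm *needy* if $\mathrm{LCB}_i\le\theta$, and any other arm *needy* if $\mathrm{UCB}_i>\theta$.

**Lemma C.3.** *On $\mathcal E_1\cap\mathcal E_2$, every round that does not stop selects a needy arm.*

*Proof.* Every arm in TOP has $\mathrm{UCB}_i>\theta$. For $\theta=-\infty$ this holds by definition. Otherwise it holds because the $m$ optimal arms have upper bounds above $\theta$.

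If the leader has $\mathrm{LCB}_i\le\theta$, it is therefore needy whether or not it is optimal.

Otherwise, all arms in TOP have $f_i>\theta$ by (17), so they are optimal. All optimal arms have upper bounds above $-\infty$, so $|\mathrm{TOP}|\ge|\mathrm{OPT}|$ and the two sets coincide. Because the round does not stop, a challenger exists and its upper bound is at least $\min_{i\in\mathrm{TOP}}\mathrm{LCB}_i>\theta$. It is not optimal, so it is needy. ∎

**Lemma C.4.** *If $T\ge10^4(\eta+\Phi(h,\gamma))$, then the epoch returns an answer on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.*

*Proof.* Call a probe *unresolved* if it leaves its arm needy. An arm is selected once before it has been probed, and at most $n$ times while its latest probe has size $n$. By Lemma C.3, the number of rounds that do not stop is at most $K$ plus the total size of the unresolved probes.

For a probe of arm $i$, let $x=\beta$ if $i$ is optimal and $x=\alpha$ otherwise. Suppose the probe is $x$-accurate and $n\ge64h_i\log(1/x)$. If $i\notin S$, suppose also that $n\ge2\eta_i$. Then $2\rho(n,x)\le\sigma/\sqrt{8h_i}<g_i/2$, and for $i\notin S$ the level-$x$ verdict is correct. By (18) and the update rules, the arm is not needy after this probe.

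Every unresolved probe therefore belongs to one of four classes:

- (a) probes that are not $\alpha$-accurate;
- (b) probes with $i\notin S$ and $n<2\eta_i$;
- (c) probes of optimal arms with $n<64h_i\log(1/\beta)$;
- (d) probes of other arms with $n<64h_i\log(1/\alpha)$.

Class (a) has total size at most $T/4$. Class (b) has total size at most $4\eta$, since the sizes are powers of two.

For the other classes, put $\omega_j=\max(1,j/\kappa)$, so that

$$
\Phi(h,\gamma)=\sum_jh_{(j)}\log\frac H{\gamma\,\omega_jh_{(j)}} .
$$

Let $Q_n$ count the indices $j\in[K]$ satisfying

$$
n<64h_{(j)}\log\frac{4T}{\gamma\,\omega_jn}.\tag{19}
$$

If (19) holds for $j$, it holds for all smaller indices, and hence $j\le Q_n$.

Suppose class (c) contains $u\ge1$ probes of size $n$. They belong to distinct arms, so one has $h_i\le h_{(u)}$. Since $u\le m$, we have $\omega_u=1$, and (19) holds for $j=u$. Thus $u\le Q_n$.

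Suppose class (d) contains $u\ge1$ probes of size $n$, and set $j=\lceil u/2\rceil$. At most $j-1$ of them have rank below $j$, and at most $j-1$ have $h_i>h_{(j)}$. Since $2(j-1)<u$, one has both rank at least $j$ and $h_i\le h_{(j)}$. This probe has $\alpha\ge\beta\omega_j$, so (19) holds for $j$. Thus $u\le2Q_n$.

Classes (c) and (d) consequently have total size at most $3\sum_nnQ_n$. For fixed $j$, any $n$ satisfying (19) also satisfies

$$
n<64h_{(j)}\log\frac{4T}{\gamma\,\omega_jh_{(j)}} .
$$

For $n\ge h_{(j)}$, this follows by monotonicity of the logarithm. For $n<h_{(j)}$, it follows because $\omega_jh_{(j)}\le H\le T$ makes the logarithm at least one. Summing over powers of two and then over $j$ gives

$$
3\sum_nnQ_n\le384\big[\Phi(h,\gamma)+H\log(4T/H)\big].
$$

The number of rounds that do not stop is therefore at most

$$
\big[K+4\eta+384\,\Phi(h,\gamma)\big]+\frac T4+384H\log\frac{4T}H .
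$$

Since $K\le H\le\Phi(h,\gamma)$, the bracket is at most $0.04T$. Since $T/H\ge10^4$, the last term is at most $0.41T$. The total is less than $T$, so the epoch returns. ∎

### C.4 Combining the Epochs

By Lemmas C.1 and C.2, the probability of an incorrect answer is at most $6\sum_s\gamma_s\le\delta/10$.

Write $\Phi=\Phi(h,\delta)$, so that $\Phi(h,\gamma_s)=\Phi+H\log(100s^2)$. Let $s_*$ be the first $s$ with

$$
T_s\ge10^4\big[\eta+\Phi+H\log(100s^2)\big].\tag{20}
$$

Increasing $s$ by one doubles the left side and at most doubles the right side. Thus (20) holds for all $s\ge s_*$.

By Lemmas C.1 and C.4, each such epoch, if reached, returns with conditional probability at least $1-54\gamma_s\ge1-0.54\delta\ge3/4$. So the algorithm stops almost surely and is $(\delta,k)$-correct. By (16), $\tau\le8T_{s_*}$ with probability at least $1-\delta$, and

$$
\mathbb E\tau\le8T_{s_*}+\sum_{u\ge1}4\cdot2^uT_{s_*}\,4^{-u}=12T_{s_*}.
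$$

It remains to bound $T_{s_*}$. If $s_*=1$, it equals $2T_0$. Otherwise, let $s=s_*-1$ and $y=T_s/H$. Since $s=\log_2(yH/T_0)$, we have $\log s\le\log2+\operatorname{ll}(y)+\operatorname{ll}(H/T_0)$. The failure of (20) at $s$ gives

$$
y<10^4\Big[\frac{\eta+\Phi}H+6+2\operatorname{ll}(H/T_0)+2\operatorname{ll}(y)\Big].
$$

Now $2\cdot10^4\operatorname{ll}(y)\le y/2+C$ and $H\le\Phi$. Hence $T_{s_*}=2yH\le C[\eta+\Phi+H\operatorname{ll}(H/T_0)]$. ∎

## D Proof of Theorem 4

Let $\Pi$ be the orthogonal projection onto a subspace of dimension $v$. The unit sphere of that subspace has a $1/2$-net with at most $5^v$ points, and $\|\Pi z\|$ is at most twice the largest inner product of $z$ with a net point. The sub-Gaussian tail bound gives

$$
\Pr\big(\|\Pi(\hat\mu-\mu_i)\|>U(y)\big)\le5^ve^{-y}x .
$$

It follows that $\Pr(\hat\mu-\mu_i\notin Z)\le x$ for each test:

- For B, the probability is at most $(5/e^2)^Dx$.
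- For CB, it is at most $(5/e^3)^Dx+x/2$.
- For C, it is at most $\sum_{v\ge1}2^{-v}x$, using $\binom Mv\le(eM/v)^v$.

Suppose $\hat\mu-\mu_i\in Z$. Since $Z$ is symmetric and convex,

$$
\mu_i\in\hat\mu+Z\subset\mu_i+2Z .
$$

The first relation rules out a wrong verdict. The second shows that the verdict is correct whenever $2U(y_i)<d_i$, with $y_i$ chosen as follows.

The open ball of radius $d_i$ around $\mu_i$ lies on one side of $\partial P$. So for any arm we may take $y_i=2D$ in test B and $y_i=3D$ in test CB.

A feasible arm in a polyhedron has $b_l-a_l^\top\mu_i\ge d_i$ for all $l$. For such an arm we may also take $y_i=\log(10M)$ in test CB, and we take $y_i=\log(10eM)$ in test C.

For an infeasible arm in test C, let $V$ index its $v_i$ violated constraints. Orthogonality gives $d_i=\|A_V\mu_i-b_V\|$. If $\mu_i+z\in P$, then $A_Vz\le b_V-A_V\mu_i<0$ coordinatewise, so $\|A_Vz\|\ge d_i$. We may therefore take $y_i=v_i\log(10eM/v_i)$.

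In every case the smallest available choice satisfies $y_i\le CD_i$. The condition $2U(y_i)<d_i$ is equivalent to $n>32\sigma^2d_i^{-2}(y_i+\log(1/x))$. Each test is thus admissible with

$$
\zeta_i=33\sigma^2/d_i^2,\qquad\eta_i=\zeta_iy_i .
$$

Apply Theorem 3 to the profile $33h$. Since $\Phi(33h,\delta)=33\,\Phi(h,\delta)$ and $\operatorname{ll}(33t)\le C\operatorname{ll}(t)$, the stated bound follows. ∎
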